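# Calibrating the Sum of Ranked Range by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of ranked range (AoRR) loss of Hu, Ying, Wang and Lyu discards the largest and smallest individual losses and averages the rest. Their main theorem says that this loss is classification calibrated. We give a short proof in which one application of Jensen's inequality replaces the case analysis on the two thresholds of the loss. The proof turns any predictor into one that has the sign of the Bayes rule and no larger risk. The construction does not involve the upper threshold, so it also applies to the underlying min-max problem. It excludes a single value of the lower threshold. We show that this value cannot occur at a saddle point, that the published statement can otherwise fail there, and exactly when it does.

## 1 Introduction

A surrogate objective for binary classification should recover the Bayes rule when the data distribution is known. This property is called classification calibration, and it is well understood for the average of a margin loss [1, 5]. Fan et al. [2] studied it for the average top-$k$ loss. Hu et al. [3] then introduced the sum of ranked range (SoRR) and its average, the AoRR loss. They expressed SoRR through two thresholds [3, Theorem 1] and used this form to state their main result, the calibration of AoRR [3, Theorem 2]. The result also appears in the extended version [4].

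Existing proofs of this kind have two steps. The first, which goes back to Lin [5], compares a score with its negative. The second deals with the score zero, where most of the work lies because a truncated loss has kinks and flat pieces. The proof in [3] splits according to the position of the upper threshold, using a test point in one case and a derivative in the other. Wu and Liu [9] treat losses truncated from above. Wang [8, Theorem 5] treats compositions of a monotone function with a margin loss, again under two alternative conditions on the outer function.

We adopt the composite viewpoint of [8] but never differentiate the outer function. That function is concave on each side of the lower threshold, so Jensen's inequality moves it outside the expectation, wherever the upper threshold lies. Our contributions are the following.

- We prove the calibration theorem from two one-line inequalities, with no case analysis on the thresholds.
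- We settle the one threshold value that the proof excludes. The statement in [3] needs a correction there, and our results cover every instance in which it is true.
- We deduce calibration for the min-max problem itself, which [3] set aside as difficult.

## 2 Sum of Ranked Range

Let $s_{[1]}\ge\dots\ge s_{[n]}$ be the real numbers $s_1,\dots,s_n$ in sorted order, and write $[a]_+=\max\{a,0\}$. For $1\le m<k\le n$, their SoRR is $\psi_{m,k}=\sum_{i=m+1}^k s_{[i]}$. The thresholds come from the following formula of [3]. It rests on the variational form of a top-$k$ sum [6, 7].

**Theorem 1.** *We have*
$$
\psi_{m,k}=\min_{\lambda\in\mathbb R}\Big\{k\lambda+\sum_{i=1}^n[s_i-\lambda]_+\Big\}-\min_{\hat\lambda\in\mathbb R}\Big\{m\hat\lambda+\sum_{i=1}^n[s_i-\hat\lambda]_+\Big\}.
$$
*All minimizers satisfy $\hat\lambda\ge\lambda$. One may take $\lambda=s_{[k]}$ and $\hat\lambda=s_{[m]}$, and then $\hat\lambda>\lambda$ unless these two values are tied.*

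Appendix A.1 gives a direct proof. When the $s_i$ depend on a parameter, minimizing both sides over it gives the form stated in [3]. The proviso about ties is needed: if all $s_i$ are equal and $k<n$, both minimizers equal their common value.

## 3 AoRR Aggregate Loss

The AoRR loss of a predictor $f$ on a sample $(x_i,y_i)_{i=1}^n$ is $\psi_{m,k}/(k-m)$, with $s_i=s(y_if(x_i))$. Throughout, we make the assumptions of [3] on the individual loss:

> $s:\mathbb R\to[0,\infty)$ is non-increasing, convex and differentiable at $0$, with $s'(0)<0$.

In Theorem 1, each individual loss enters through the bounded function
$$
h(z)=[z-\lambda]_+-[z-\hat\lambda]_+ .
$$
If $\hat\lambda\ge\lambda$, then $h(z)=0$ for $z\le\lambda$ and $h(z)=\min\{z,\hat\lambda\}-\lambda$ for $z\ge\lambda$. Hence
$$
h\text{ is non-decreasing, and it is concave on each of }(-\infty,\lambda]\text{ and }[\lambda,\infty). \tag{1}
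$$

### 3.1 Classification Calibration

Let $(X,Y)$ be a random pair in $\mathcal X\times\{\pm1\}$ and let $\eta(x)=P(Y=1\mid X=x)$. All predictors are measurable. A predictor $f$ *has the Bayes sign* if $f(x)>0$ wherever $\eta(x)>1/2$ and $f(x)<0$ wherever $\eta(x)<1/2$.

Fix $0<\mu<\nu\le1$, the limits of $m/n$ and $k/n$. The population objective is
$$
\mathcal L(f,\lambda,\hat\lambda)=\mathbb E\big[h(s(Yf(X)))\big]+\nu\lambda-\mu\hat\lambda,
$$
and the population problem is
$$
\inf_{f:\mathcal X\to\mathbb R,\ \lambda\ge0}F(f,\lambda),\qquad F(f,\lambda)=\sup_{\hat\lambda\ge0}\mathcal L(f,\lambda,\hat\lambda). \tag{2}
$$
As in [3], assume that (2) has a solution $(f_0^*,\lambda^*,\hat\lambda^*)$. This means that $(f_0^*,\lambda^*)$ minimizes $F$ and that $\hat\lambda^*$ attains the supremum there.

**Definition 1** ([3]). The AoRR loss is *classification calibrated* if some minimizer of $\mathcal L(\cdot,\lambda^*,\hat\lambda^*)$ has the Bayes sign.

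The existence of a minimizer is taken for granted in [3], and we verify it in Appendix A.5. A bounded minimizer exists whenever $\nu<1$. For $\nu=1$ one must in general allow the scores $\pm\infty$, as for the ordinary logistic risk.

**Theorem 2.** *Let $\lambda\ge0$ and $\lambda\ne s(0)$. For every predictor $f$ there is a predictor $\tilde f$ with the Bayes sign, finite wherever $f$ is, such that*
$$
\mathcal L(\tilde f,\lambda,\hat\lambda)\le\mathcal L(f,\lambda,\hat\lambda)\qquad\text{for all }\hat\lambda\ge\lambda .
$$
*In particular, the AoRR loss is classification calibrated whenever $0\le\lambda^*<\hat\lambda^*$ and $\lambda^*\ne s(0)$.*

The proof, in Appendix A.2, uses only (1), the monotonicity of $s$ and $s'(0)<0$. It flips the scores that have the wrong sign and moves the zero scores slightly toward the more likely label.

The condition $\lambda^*\ne s(0)$ is absent from [3]. When $\lambda^*=s(0)$, the second case of the proof in [3] differentiates $[s(t)-\lambda^*]_+$ at its kink. The next result shows that the condition cannot be dropped in general. It also shows that the statement of [3] holds as printed if a solution of (2) is understood to be a saddle point. Let $\mathcal R^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$ be the Bayes error.

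**Proposition 1.** *Suppose $0\le\lambda^*<\hat\lambda^*$.*

1. *If $\lambda^*=s(0)$, the AoRR loss is classification calibrated if and only if $\eta(X)\in\{0,\frac12,1\}$ almost surely.*
2. *For the hinge loss, there is an instance of (2) with $\lambda^*=s(0)<\hat\lambda^*$ in which calibration fails.*
3. *If $f_0^*$ minimizes $\mathcal L(\cdot,\lambda^*,\hat\lambda^*)$, as it does at a saddle point, then $\lambda^*\ne s(0)$. The same conclusion holds if $\mathcal R^*<(\mu+\nu)/2$.*

The proof is in Appendix A.3. Finally, the predictor $\tilde f$ in Theorem 2 serves all upper thresholds at once, so we need not freeze $\hat\lambda$. This gives the following result, proved in Appendix A.4.

**Corollary 1.** *If $\lambda^*\ne s(0)$, there is a predictor $\tilde f$ with the Bayes sign such that $(\tilde f,\lambda^*)$ attains the infimum in (2).*

## 4 Conclusion

Truncating a loss from above is a monotone concave operation. By Jensen's inequality, a score that is at least as good as zero before the truncation remains so afterwards. This is why the upper threshold plays no role in the calibration of AoRR. The only obstruction is the convex kink at the lower threshold, and it matters only when it lies exactly at $s(0)$.

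## 5 Broader Impact

These results concern population objectives over all measurable predictors. They give no guarantee for a restricted model trained on finite data, where discarding large losses may disadvantage small groups.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Applying $\lambda+[a-\lambda]_+=a+[\lambda-a]_+$ to the $j$ largest values gives
$$
j\lambda+\sum_{i=1}^n[s_i-\lambda]_+=\sum_{i\le j}s_{[i]}+\sum_{i\le j}[\lambda-s_{[i]}]_++\sum_{i>j}[s_{[i]}-\lambda]_+ .
$$
The last two sums are non-negative. They both vanish exactly when $s_{[j+1]}\le\lambda\le s_{[j]}$, where $s_{[n+1]}=-\infty$. Subtracting the minimum for $j=m$ from the minimum for $j=k$ gives the formula. Any minimizers satisfy $\hat\lambda\ge s_{[m+1]}\ge s_{[k]}\ge\lambda$. ∎

### A.2 Proof of Theorem 2

Fix $x$. Let $\sigma\in\{\pm1\}$ be the more likely label, with $\sigma=1$ in a tie, and let $p\ge1/2$ be its conditional probability. The score $\sigma t$ has conditional risk
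$$
C(t)=p\,h(s(t))+(1-p)\,h(s(-t)).
$$
Since $h\circ s$ is non-increasing, for $t\ge0$ we have
$$
C(-t)-C(t)=(2p-1)\big(h(s(-t))-h(s(t))\big)\ge0. \tag{3}
$$

Suppose $p>1/2$. Because $(2p-1)s'(0)<0$ and $s(0)\ne\lambda$, every sufficiently small $\varepsilon>0$ satisfies two conditions:

- $p\,s(\varepsilon)+(1-p)s(-\varepsilon)\le s(0)$;
- $s(\varepsilon)$ and $s(-\varepsilon)$ lie on the same side of $\lambda$.

Take the first such $\varepsilon$ in the sequence $1,\frac12,\frac13,\dots$. This choice is measurable in $x$ and does not depend on $\hat\lambda$. By (1) and Jensen's inequality,
$$
C(\varepsilon)\le h\big(p\,s(\varepsilon)+(1-p)s(-\varepsilon)\big)\le h(s(0))=C(0). \tag{4}
$$

Set $\tilde f(x)=\sigma\varepsilon$ if $f(x)=0$ and $p>1/2$, and set $\tilde f(x)=\sigma|f(x)|$ otherwise. Then $\tilde f$ has the Bayes sign. By (3) and (4), its conditional risk is at most that of $f$ at every $x$, and integration gives the stated inequality. Calibration follows by taking $f$ to be a minimizer of $\mathcal L(\cdot,\lambda^*,\hat\lambda^*)$. ∎

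### A.3 Proof of Proposition 1

Write $Z=s(Yf(X))$. We have $h(z)=\int_\lambda^{\hat\lambda}\mathbb I_{[z>c]}\,dc$ as an oriented integral. Hence, for all $\lambda,\hat\lambda\ge0$,
$$
\mathcal L(f,\lambda,\hat\lambda)=(\nu-\mu)\lambda+\int_\lambda^{\hat\lambda}\big(P(Z>c)-\mu\big)\,dc. \tag{5}
$$
Taking $\hat\lambda=\lambda^*$ shows that the optimal value $V=F(f_0^*,\lambda^*)$ satisfies
$$
V\ge(\nu-\mu)\lambda^*. \tag{6}
$$

**Part 1.** If $\lambda^*=s(0)<\hat\lambda^*$, then $h(s(t))$ is zero for $t\ge0$ and positive for $t<0$. Thus $f$ minimizes $\mathcal L(\cdot,\lambda^*,\hat\lambda^*)$ exactly when $Yf(X)\ge0$ almost surely. If $\eta(X)\in\{0,\frac12,1\}$ almost surely, then $f=2\eta-1$ is a minimizer with the Bayes sign. Otherwise, every $f$ with the Bayes sign has $P(Yf(X)<0)>0$.

**Part 2.** Let $X$ be uniform on two points $a,b$, and take
$$
\eta\equiv\tfrac34,\qquad s(t)=[1-t]_+,\qquad \mu=\tfrac18,\qquad \nu=\tfrac14 .
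$$
Every $f$ has $P(Z\ge1)\ge\frac14$. So (5) with $\hat\lambda=\max\{\lambda,1\}$ gives $F(f,\lambda)\ge\frac18$ for all $f$ and $\lambda$.

Now let $f_0^*(a)=1$ and $f_0^*(b)=0$. Then $P(Z>c)$ equals $\frac58$ on $[0,1)$, $\frac18$ on $[1,2)$, and $0$ afterwards. By (5),
$$
F(f_0^*,1)=\mathcal L(f_0^*,1,2)=\tfrac18 .
$$
Therefore $(f_0^*,1,2)$ solves (2), and calibration fails by Part 1.

**Part 3.** Suppose that $\lambda^*=s(0)$ and that $f_0^*$ minimizes $\mathcal L(\cdot,\lambda^*,\hat\lambda^*)$. By the proof of Part 1, its loss is at most $\lambda^*$ almost surely. Then (5) gives $V=(\nu-\mu)\lambda^*-\mu(\hat\lambda^*-\lambda^*)$, which contradicts (6).

Next suppose that $\mathcal R^*<(\mu+\nu)/2$. Let $\sigma(x)$ be the more likely label and let $\varepsilon>0$ be a constant. The loss of $\varepsilon\sigma$ is $s(-\varepsilon)$ with probability $\mathcal R^*$ and $s(\varepsilon)$ otherwise. By (5),
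$$
F(\varepsilon\sigma,s(\varepsilon))=(\nu-\mu)s(\varepsilon)+[\mathcal R^*-\mu]_+\big(s(-\varepsilon)-s(\varepsilon)\big).
$$
At $\varepsilon=0$, the right side equals $(\nu-\mu)s(0)$ and has derivative $(\nu-\mu-2[\mathcal R^*-\mu]_+)s'(0)<0$. Hence $V<(\nu-\mu)s(0)$, and (6) gives $\lambda^*<s(0)$. ∎

### A.4 Proof of Corollary 1

Apply Theorem 2 to $f_0^*$ and $\lambda^*$ to obtain $\tilde f$. Let
$$
q=\inf\{c\ge0: P(s(Y\tilde f(X))>c)\le\mu\},
$$
which is finite because $\mu>0$. For $\tilde f$, the integrand in (5) is positive below $q$ and non-positive above it. Thus $F(\tilde f,\lambda)=\mathcal L(\tilde f,\lambda,q)$ for every $\lambda\ge0$. In particular $V\le F(\tilde f,q)=(\nu-\mu)q$, so $q\ge\lambda^*$ by (6). Theorem 2 now yields
$$
F(\tilde f,\lambda^*)=\mathcal L(\tilde f,\lambda^*,q)\le\mathcal L(f_0^*,\lambda^*,q)\le V. \qquad ∎
$$

### A.5 Existence of the Minimizer in Definition 1

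Let $g=h\circ s$, with thresholds $\lambda^*<\hat\lambda^*$. This function is continuous, monotone and bounded, so it extends continuously to $[-\infty,\infty]$. Consider the pairs $(u,t)\in[0,1]\times[-\infty,\infty]$ for which $t$ minimizes $u\,g(t)+(1-u)g(-t)$. They form a compact set that contains a pair for each $u$. The largest minimizer $\tau(u)$ is therefore upper semicontinuous, and $\tau\circ\eta$ is a measurable minimizer of $\mathcal L(\cdot,\lambda^*,\hat\lambda^*)$.

**A bounded minimizer exists if $\nu<1$.** We claim that $s(t)\le\lambda^*$ for some real $t$. Otherwise the loss $Z$ of $f_0^*$ satisfies $P(Z>\lambda^*+\delta)>\nu$ for some $\delta>0$. By (5), raising $\lambda^*$ by $\delta$ then changes $\mathcal L$ by
$$
\int_{\lambda^*}^{\lambda^*+\delta}\big(\nu-P(Z>c)\big)\,dc<0
$$
for every $\hat\lambda$, contradicting optimality. Also, $s(t)\ge s(0)+s'(0)t\to\infty$ as $t\to-\infty$. So for some $M>0$, the function $g$ is constant on each of $(-\infty,-M]$ and $[M,\infty)$. Truncating $\tau\circ\eta$ to $[-M,M]$ gives a bounded minimizer.

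**Infinite scores can be necessary if $\nu=1$.** Let $\mathcal X$ be a single point, with $\eta=\frac34$, $s(t)=e^{-t}$ and $\mu=\frac18$. By (5), $\mathcal L$ is non-decreasing in $\lambda$, so we may take $\lambda^*=0$. Moreover,
$$
F(t,0)=\begin{cases}\frac34e^{-t}+\frac18e^t,&t\ge0,\\[2pt] \frac58e^{-t}+\frac14e^t,&t\le0.\end{cases}
$$
The minimum is at $e^t=\sqrt6$, with $\hat\lambda^*=\sqrt6$. Up to an additive constant, $\mathcal L(t,0,\sqrt6)$ equals
$$
\tfrac34\min\{e^{-t},\sqrt6\}+\tfrac14\min\{e^t,\sqrt6\}.
$$
This exceeds $\sqrt6/4$ if either truncation is active, and it is at least $\sqrt3/2>\sqrt6/4$ otherwise. It tends to $\sqrt6/4$ as $t\to+\infty$, so no real score attains the infimum. ∎
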